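# Capacity of the sampled nonlinear Schrödinger channel with out-of-band power at the noise level. The two-thirds law at weak noise and arbitrary signal power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the time-sampled nonlinear Schrödinger channel with distributed Gaussian noise, bounded dispersion, and a fixed integer oversampling factor of at least three. The mean power outside the signal band must stay within a fixed factor $\kappa>1$ of the noise level along the whole fibre. Let $\nu=\gamma LP_{noise}$, where $\gamma$ is the Kerr coefficient and $L$ is the fibre length. For small $\nu$ we prove that the capacity per signal mode is
$$\log\big(1+\min\{\mathrm{SNR},\nu^{-2/3}\}\big)+O\big(\log\log(1/\nu)\big).$$
The error is uniform in the signal power and in the number of modes, which is taken to be a multiple of three. Under this constraint the capacity is therefore bounded in the launch power, and the two-thirds exponent of the "nonlinear Shannon limit" is an upper bound for all input distributions and all receivers.

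## I. Introduction

The largest rate of reliable communication is the supremum of the mutual information $I(X;Y)$ over the admissible distributions of the input $X$ [1]. For a linear channel with $M$ complex modes, additive white Gaussian noise, and signal-to-noise ratio $\mathrm{SNR}=P_{ave}/P_{noise}$, it equals
$$M\log(1+\mathrm{SNR}).\tag{1}$$

In an optical fibre the Kerr effect mixes the modes. If the mixing products are counted as extra noise, with power proportional to $P_{ave}^3$, the effective SNR has a maximum of order $(\gamma LP_{noise})^{-2/3}$ [2, 3]. Maxima of this kind are called the nonlinear Shannon limit [4, 5]. They describe particular transmission and detection schemes and are not upper bounds on the capacity [6]. A single user can, for instance, undo the deterministic mixing.

The general upper bound available for a dispersive fibre is the linear capacity [7, 8]. Without a spectral restriction, the capacity of the split-step model with vanishing step grows at least as $\frac12\log\mathrm{SNR}$ per sample [9]. Smaller upper bounds are known for the split-step model with a fixed number of steps [10], and for a dispersion-free fibre with idealized noise statistics and a noisy bandlimited receiver [11].

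Terekhov, Reznichenko and Turitsyn [12] placed a Gaussian signal in a band $W$ and the noise in a wider band $W'$. They expanded the mutual information in $\tilde\gamma=\gamma LP_{ave}$ and $\epsilon=1/\mathrm{SNR}$. The singular terms of order $\tilde\gamma^2/\epsilon$ cancel in their calculation, leaving (1) with a correction of order $\tilde\gamma^2$; see also [13].

The cancelled parameter has a physical meaning. It measures the light that four-wave mixing sends into $W'\setminus W$, relative to the noise there. Commenting on [12], the authors of [7] point out that the spectrum a channel occupies is set by its largest bandwidth along the fibre. This suggests a question: *how much information can be sent if $W'\setminus W$ must remain at the noise level?* The transmitter may use any distribution, including waveforms whose mixing products cancel outside $W$. Spectral constraints have been studied for quantized transmitters [14], but we know of no treatment of this question for the fibre.

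We answer it for the sampled model with weak noise and bounded dispersion. Up to a double logarithm, nothing is better than a Gaussian input with its power limited to $\tilde\gamma^2/\epsilon\lesssim1$. The main result is the converse, which holds uniformly in the frame length and in the launch power.

Section II defines the channel and the constraint. Section III states the results and derives them from four lemmas, and Section IV contains the conclusions. The lemmas are proved in the Supplementary Materials.

## II. The channel model and the spectral constraint

We start from the equation
$$\partial_z\psi+i\beta\,\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta,\qquad 0\le z\le L,$$
where $\gamma>0$ and $\eta$ is white Gaussian noise of power $Q$ per unit frequency and length. As in [12], $P_{noise}=QLW/2\pi$ and $\tilde\beta=\beta LW^2$. The parameter
$$\nu=\gamma LP_{noise}=\tilde\gamma\epsilon$$
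does not depend on the signal power.

We use the sampled model of [7], with a continuous distance variable. A periodic frame has $M=3K$ signal modes and $N=bM$ time samples, where $K\ge1$ and $b=W'/W\ge3$ are integers. The two bands are identified with sets of Fourier indices:
$$W=\{k_0,\dots,k_0+M-1\},\quad k_0=-\lfloor M/2\rfloor,\qquad W'=\{-\lfloor N/2\rfloor,\dots,\lceil N/2\rceil-1\}.$$

Measure distance in units of $L$ and multiply the field by $\sqrt{\gamma L}$. The vector of samples $\psi=(\psi_j)_{j\in\mathbb Z/N\mathbb Z}$ then obeys
$$d\psi=i\big(D\psi+F(\psi)\big)dz+\sigma\,dB,\qquad \psi(0)=X,\quad Y=\psi(1).\tag{2}$$
Here $F(x)=|x|^2x$ acts on each sample, $\sigma^2=b\nu$, and the $B_j$ are independent complex Brownian motions with $\mathbb E|B_j(z)|^2=z$. The matrix $D$ multiplies the Fourier mode $k\in W'$ by $\tilde\beta(k/M)^2$.

Let $\Pi$ be the orthogonal projection onto the band $W$, and let $g(z)=(1-\Pi)\psi(z)$ be the out-of-band field. An input is *admissible* if $X=\Pi X$, $\mathbb E\|X\|^2\le N\tilde\gamma$, and
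$$\mathbb E\|g(z)\|^2\le\kappa\,(N-M)\sigma^2\qquad\text{for all }z\in[0,1].\tag{3}$$
The right-hand side is $\kappa$ times the out-of-band noise energy at the end of a linear fibre. The capacity $\mathcal C$ is the supremum of $I(X;Y)$ over admissible inputs. The receiver observes the whole band $W'$.

We assume $|\tilde\beta|\le\beta_0$, allowing either sign and zero. The letters $C,c$ denote positive constants that depend only on $b$ and $\beta_0$. Logarithms are natural, and $h$ is differential entropy in orthonormal coordinates.

The Fourier coefficients of $\theta^2$ on $[-\pi,\pi]$ have absolute sum $\pi^2$. Hence, for every $N$,
$$\sum_k|D_{jk}|\le\Lambda:=1+\beta_0b^2/4.\tag{4}$$

Averaging the input law over cyclic shifts preserves admissibility and, by concavity, does not decrease $I(X;Y)$. We therefore take all inputs to be shift invariant. Then (3) gives $\mathbb E|g_j(z)|^2\le\kappa\sigma^2$ for each $j$.

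## III. Calculation of the capacity bounds

**Theorem 1.** *Fix $b\ge3$, $\beta_0\ge0$ and $\kappa>1$. There are $C_1,\nu_1>0$, depending only on these numbers, such that*
$$-C_1\le\frac{\mathcal C}{M}-\log\big(1+\min\{\mathrm{SNR},\nu^{-2/3}\}\big)\le16\log\log\frac1\nu+C_1\tag{5}$$
*for all $M=3K$, $|\tilde\beta|\le\beta_0$, $0<\nu\le\nu_1$ and $\mathrm{SNR}>0$.*

The converse also covers limits far above the noise level.

**Theorem 2.** *There are $C,\nu_0>0$, depending only on $b$ and $\beta_0$, such that*
$$\frac{\mathcal C}{M}\le\frac23\log\frac1\nu+(b+1)\log\kappa+16\log\log\frac\kappa\nu+C\tag{6}$$
*for all $M=3K$, $|\tilde\beta|\le\beta_0$, $0<\nu\le\nu_0$, $\kappa>1$ and $\mathrm{SNR}>0$.*

For $\epsilon\le1$, Eq. (5) can be written in the variables of [12] as
$$\frac{\mathcal C}{M}=\log\frac1\epsilon-\frac13\log\Big(1+\frac{\tilde\gamma^2}{\epsilon}\Big)+O\Big(\log\log\frac1{\tilde\gamma\epsilon}\Big).\tag{7}$$
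So the parameter that cancels from the unconstrained mutual information determines the constrained capacity. At any fixed $\tilde\gamma>0$, the ratio $\mathcal C/(M\log\mathrm{SNR})$ tends to $2/3$ as $\mathrm{SNR}\to\infty$, uniformly in $M$.

### A. The lower bound

Put $m_j=\sup_{0\le z\le1}|\psi_j(z)|$.

**Lemma 1.** *For $p\in\{1,6\}$ and any shift-invariant input,*
$$(\mathbb E\,m_0^p)^{1/p}\le e^\Lambda\big((\mathbb E|X_0|^p)^{1/p}+C\sigma\big).$$

Take $X$ to be circular white Gaussian in $W$, with $\mathbb E|X_0|^2=\min\{\tilde\gamma,c_1\nu^{1/3}\}$. Duhamel's formula gives
$$\psi(z)=e^{izD}X+\sigma\int_0^ze^{i(z-z')D}dB(z')+i\int_0^ze^{i(z-z')D}F(\psi(z'))\,dz'.$$
By Lemma 1, the mean square norm of the last term is at most
$$N\,\mathbb E\,m_0^6\le C(c_1^3+\nu^2)N\sigma^2.$$
Choose $c_1\le1$ and $\nu_1\le1$ so that this is at most $(\sqrt\kappa-1)^2(N-M)\sigma^2$. Then (3) follows from the triangle inequality.

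The estimate $\Pi e^{-iD}Y$ of $X$ has mean square error at most $CM\sigma^2$. Thus $h(X|Y)\le M\log(C\sigma^2)$, and
$$I(X;Y)\ge M\log\min\{\mathrm{SNR},c_1\nu^{-2/3}\}-CM.$$
Together with $I\ge0$, this proves the left inequality in (5).

### B. The upper bound

The entropy power inequality gives [7, 8]
$$h(\psi(z)\,|\,X)\ge N\log(\pi e\sigma^2z).\tag{8}$$
In [7, Eqs. (25), (26)] this is proved for the split-step cascade. For a fixed input, the cascade converges to the solution of (2) as the step tends to zero, with bounded second moments. Entropy is upper semicontinuous along such sequences, so (8) holds for (2).

Let $u=\Pi\psi(1/2)$ be the in-band field at the middle of the fibre. Data processing, subadditivity of entropy, and the Gaussian bound for $h(g(1/2))$ give
$$I(X;Y)\le I(X;\psi(1/2))\le h(u)-M\log\sigma^2+(b-1)M\log\kappa+CM.\tag{9}$$
We have $\mathbb E\|u\|^2\le N(\tilde\gamma+\sigma^2)$. Hence $h(u)$ is finite, and the Gaussian bound for $h(u)$ yields
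$$\mathcal C/M\le\log(1+\mathrm{SNR})+(b-1)\log\kappa+C.\tag{10}$$

It remains to bound $h(u)$ independently of the power. We first show that (3) by itself limits the amplitude.

**Lemma 2.** *If $\sigma\le1$, every admissible input satisfies $\mathbb E\,m_0\le C\kappa$.*

Next we introduce a filter that passes only out-of-band frequencies. Let $\chi(s)=\exp\big(-1/\sqrt{s(1-s)}\big)$ for $0<s<1$, and $\chi(s)=0$ otherwise. Let $S$ multiply the mode $k$ by
$$\sum_{q=-3}^{5}q(q-1)(q-2)\,\chi\Big(\frac{k-k_0+1/2}{K}-q\Big).\tag{11}$$
This multiplier vanishes on $W$. For an in-band vector $u$, define $G(u)\in\mathbb C^K$ by
$$G_j(u)=(SF(u))_{3bj},\qquad 0\le j<K.$$
These are $M/3$ samples of the out-of-band mixing products. The constraint forces them to be small.

**Lemma 3.** *Let $n=\lceil\log(\kappa/\sigma)\rceil$. If $\nu\le\nu_0$, every admissible input satisfies*
$$\mathbb E\log\Big(1+\frac{|G_j(u)|}{\kappa^3n^{22}\sigma}\Big)\le C,\qquad 0\le j<K.$$

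The central lemma says that these $M/3$ numbers control the entropy of all $M$ modes. It does not involve the dynamics.

**Lemma 4.** *Let $v=\Pi v$ be a shift-invariant random vector with finite entropy and $\mathbb E|v_0|\le C_2$. For $1/2\le s<1$,*
$$h(v)\le s\,h(G(v))+3K\log\frac1{1-s}+C_3K,$$
*where $C_3$ depends only on $b$ and $C_2$.*

*Proof of Theorem 2.* Put $v=u/\kappa$. Lemma 2 and (3) give $\mathbb E|v_0|\le C$, and $G(v)=G(u)/\kappa^3$.

Compare the law of $G_j(v)$ with the probability density on $\mathbb C$ proportional to $(1+|\zeta|/(n^{22}\sigma))^{-3}$. Nonnegativity of relative entropy and Lemma 3 give
$$h(G(v))\le\sum_jh(G_j(v))\le K(\log\sigma^2+44\log n+C).$$
Apply Lemma 4 with $s=1-1/n$. Since $s\log\sigma^2\le\log\sigma^2+2$ and $h(u)=h(v)+2M\log\kappa$, we obtain
$$h(u)\le\frac M3\log\sigma^2+2M\log\kappa+\frac{47}3M\log n+CM.$$
Substitute this into (9), and use $\sigma^2=b\nu$ and $n\le\log(\kappa/\nu)$. The result is (6). ∎

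Inequalities (6) and (10) together give the right inequality in (5). This completes the proof of Theorem 1.

## IV. Conclusion

For weak noise and bounded dispersion, we have determined the capacity of the sampled channel (2) under the constraint (3), to within $O(\log\log(1/\nu))$ per mode. Up to this accuracy it follows Shannon's formula until $\tilde\gamma^2/\epsilon\sim1$, and then stays at $\frac23\log(1/\nu)$ for all larger powers. The exponent is the one obtained by treating mixing products as noise, but here it holds for optimal coding and detection.

The constants depend on the oversampling factor and on the dispersion bound, so the theorems give a scaling law rather than a numerical estimate for a particular link. They do not cover the limit $W'/W\to\infty$, or a constraint imposed only at the fibre output. We do not know whether the double logarithm can be removed.

# Supplementary Materials

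## S1. Moments of the field

*Proof of Lemma 1.* Remove the nonlinear phase by setting
$$\Theta_j(z)=\int_0^z|\psi_j|^2dz',\qquad a_j=e^{-i\Theta_j}\psi_j.$$
Then
$$da=\mathcal A[a]\,dz+\sigma\,d\tilde B,\qquad \mathcal A[a]_j=ie^{-i\Theta_j}(D\psi)_j.\tag{S1}$$
By Lévy's theorem, the processes $\tilde B_j=\int e^{-i\Theta_j}dB_j$ are again independent complex Brownian motions.

Let $m(z)$ be the vector of running maxima of $|a_j|=|\psi_j|$, and let $B^*_j=\sup_{z\le1}|\tilde B_j|$. By (4),
$$\|m(z)\|_{\ell^p}\le\|X\|_{\ell^p}+\sigma\|B^*\|_{\ell^p}+\Lambda\int_0^z\|m(z')\|_{\ell^p}dz'.$$
Gronwall's inequality bounds $\|m(1)\|_{\ell^p}$ by $e^\Lambda(\|X\|_{\ell^p}+\sigma\|B^*\|_{\ell^p})$. Taking $p$-th moments and using shift invariance proves the lemma. ∎

Since $\Theta_j=\int|a_j|^2dz'$, the drift $\mathcal A[a]$ depends only on the past of $a$. It is locally Lipschitz and has linear growth. Thus (S1) has a unique solution for every continuous driving path.

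## S2. The bound on the amplitude

The mechanism is the Gordon–Mollenauer conversion of amplitude noise into phase noise [15], whose role in spectral broadening is emphasized in [11]. We show that a small change of the noise rotates one strong sample and leaves all the others fixed. Such a rotation is visible out of band. The method is coupling by change of measure, as in [16].

*Proof of Lemma 2.* Put $H=6\Lambda e^\Lambda$ and $z_1=1/H$. Condition on $X=x$, and suppose that $A=|x_0|\ge H$. After a global phase rotation we may assume $x_0=A$. Let $\tau$ be the first distance at which
$$|a_0-A|\ge A/2\qquad\text{or}\qquad|(D\psi)_0|\ge HA.$$

Let $\rho(z)$ be the symmetric tent function on $[z_1-1/A,z_1]$ with height $\lambda=c\sigma/\sqrt A$, where $c\le1$ is chosen below. Then $\int\rho\,dz=\lambda/(2A)$ and $|\rho'|\le2\lambda A$.

Put $\hat a=a+\rho\,\mathbf e$, where $\mathbf e$ is the unit vector at site $0$. The corresponding field $\hat\psi$ equals $\psi$ at every site except $0$, where
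$$\hat\psi_0=e^{i(\Theta_0+\vartheta)}(a_0+\rho),\qquad\vartheta(z)=\int_0^z(2\rho\operatorname{Re}a_0+\rho^2)\,dz'.$$
Before $\tau$ we have $0\le\vartheta\le2\lambda$ and $|\hat\psi_0-\psi_0|\le4\lambda A$. If $\tau>z_1$, then also $\vartheta(z_1)\ge\lambda/2$.

The path $\hat a$ solves (S1) with the additional drift
$$f=\rho'\mathbf e+\mathcal A[a]-\mathcal A[\hat a].$$
This drift is adapted and vanishes before the tent begins. Before $\tau$ it satisfies $\|f\|\le(2+4\Lambda+2H)\lambda A$. For a sufficiently small constant $c$, therefore,
$$\sigma^{-2}\int_0^{\tau\wedge z_1}\|f\|^2dz\le(2+4\Lambda+2H)^2c^2\le\frac1{50}.$$
By Girsanov's theorem and Pinsker's inequality, the law of the shifted noise
$$\tilde B(z)+\sigma^{-1}\int_0^{z\wedge\tau\wedge z_1}f\,dz'$$
is within total variation distance $1/10$ of Wiener measure.

On the event $\{\tau>z_1\}$, the solution driven by the shifted noise is $\hat a$ up to distance $z_1$. Since $\rho(z_1)=0$, on this event
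$$|\hat\psi_0(z_1)-\psi_0(z_1)|=|a_0(z_1)|\,|e^{i\vartheta(z_1)}-1|\ge\lambda A/8.$$
The diagonal entries of $1-\Pi$ equal $1-1/b\ge2/3$, so $g_0(z_1)$ changes by at least $\lambda A/12$. Its modulus therefore exceeds $\lambda A/25$ for at least one of the two solutions. Hence
$$\frac9{10}\le\mathbb P_x(\tau\le z_1)+2\,\mathbb P_x\big(|g_0(z_1)|>\lambda A/25\big).$$

Multiply by $A$ and apply Markov's inequality, using $(\lambda A)^2=c^2\sigma^2A$:
$$\frac9{10}A\le H+2\,\mathbb E_x\sup_{z\le z_1}|a_0-x_0|+\frac1H\,\mathbb E_x\sup_{z\le z_1}|(D\psi)_0|+\frac C{\sigma^2}\,\mathbb E_x|g_0(z_1)|^2.$$
The added term $H$ makes this true for $A<H$ as well.

Now average over $x$. By (S1) and (4), the two suprema have means at most $z_1\Lambda\,\mathbb Em_0+C\sigma$ and $\Lambda\,\mathbb Em_0$, respectively. With (3) and Lemma 1 we get
$$\frac9{10}\mathbb E|X_0|\le\frac{3\Lambda}H\mathbb E\,m_0+C\kappa\le\frac12\mathbb E|X_0|+C\kappa.$$
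The power constraint makes $\mathbb E|X_0|$ finite, so $\mathbb E|X_0|\le C\kappa$. Lemma 1 then gives $\mathbb E\,m_0\le C\kappa$. ∎

## S3. Estimate of the mixing products

### A. Smooth filters

Let $\varphi$ be a fixed compactly supported function of Gevrey class 3, meaning that $|\varphi^{(p)}|\le C^{p+1}(p!)^3$. Its Fourier transform is $O(e^{-c|t|^{1/3}})$. By a *smooth filter* we mean a matrix $\mathcal S$ with multiplier $\varphi((k-k_*)/K)$, where $k_*$ is real and the multiplier vanishes at the integers outside $W'$.

Poisson summation gives, uniformly in $K$,
$$|\mathcal S_{jk}|\le Ce^{-2\alpha|j-k|^{1/3}},\tag{S2}$$
where $|\cdot|$ is cyclic distance and $\alpha>0$. Such a filter is therefore bounded by a constant in the maximum norm and in the weighted norm
$$\|f\|_*=\max_k e^{-\alpha|k|^{1/3}}|f_k|.$$

The function $\chi$ is of Gevrey class 3, so $S$ is a smooth filter. Multiplying the symbol of $D$ by a Gevrey cutoff, equal to $1$ for $|k|\le M/2$ and to $0$ for $|k|\ge M$, gives another smooth filter $D_0$. It satisfies $(D-D_0)\Pi=0$. We use the same $\alpha$ for both filters.

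### B. Proof of Lemma 3

By shift invariance it suffices to treat $G_0=(SF(u))_0$. Put
$$z_0=\tfrac12,\qquad R=4\kappa n^9,\qquad\ell=c/R^2,\qquad V(\psi)=iD_0\psi+iF(\psi),$$
with $c$ small. For $z\ge z_0$, Eq. (2) reads
$$\psi(z)=u+g(z_0)+r(z)+\int_{z_0}^zV(\psi)\,dz',\tag{S3}$$
where
$$r(z)=\sigma\big(B(z)-B(z_0)\big)+i\int_{z_0}^z(D-D_0)g\,dz'.$$

Let $\xi_k=|g_k(z_0)|+\sup_{z_0\le z\le1}|r_k(z)|$. By (3), (4) and (S2), $\mathbb E\xi_k\le C\kappa\sigma$. Define
$$Z=\frac1\kappa\sum_k\frac{m_k+\xi_k/\sigma}{(1+|k|)^2}+\frac1{\kappa\sigma}\Big(\frac1\ell\int_{z_0}^{z_0+\ell}|(S\psi)_0|^2dz\Big)^{1/2}.$$
Lemma 2 and the identity $S\psi=Sg$ give $\mathbb EZ\le C$. Moreover,
$$|u_k|\le m_k+\xi_k\le\kappa Z(1+|k|)^2,\tag{S4}$$
so $|G_0|\le C\kappa^3Z^3$ always.

We shall prove that
$$|G_0|\le C\kappa^3n^{22}\sigma\qquad\text{on the event }\{Z\le n\}.\tag{S5}$$
This implies the lemma, since the expectation in it is then at most
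$$C+n\,\mathbb P(Z>n)+\mathbb E\log(1+CZ^3)\le C.$$

*Localization.* Assume $Z\le n$, and let $J=\{k:|k|\le n^4\}$. By (S4), both $|u_k|$ and $m_k$ are at most $R$ on $J$. Outside $J$,
$$e^{-\alpha|k|^{1/3}}\big(\kappa n(1+|k|)^2\big)^3\le\sigma.$$
Indeed, $\kappa^3/\sigma\le e^{3n}$ while $|k|^{1/3}>n^{4/3}$, and $n$ is large when $\nu_0$ is small. It follows that the parts of $\psi(z)$, $u$, $D_0u$ and $F(u)$ outside $J$ have weighted norm at most $C\sigma$.

*Comparison with an analytic solution.* Let $\phi$ solve
$$\phi'=\mathbf 1_JV(\phi),\qquad\phi(z_0)=\mathbf 1_Ju.$$
Regard the real and imaginary parts of the $\phi_k$ as independent complex variables. The vector field is polynomial. Within maximum-norm distance $R$ of the initial point, it is bounded by $CR^3$ and has Lipschitz constant $CR^2$. For small $c$, Picard iteration shows that $\phi$ is holomorphic for $|z-z_0|\le3\ell$, with $\|\phi\|_\infty\le CR$.

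Subtract the integral equation for $\phi$ from (S3) on $J$, and use the localization estimate outside $J$. For real $z\in[z_0,z_0+\ell]$ this gives
$$\|\psi(z)-\phi(z)\|_*\le C\kappa n\sigma+CR^2\int_{z_0}^z\|\psi-\phi\|_*\,dz'.$$
Gronwall's inequality yields $\|\psi-\phi\|_*\le C\kappa n\sigma$ on this interval.

Consequently $f(t)=(S\phi(z_0+\ell t))_0$ is holomorphic and bounded by $CR$ for $|t|\le3$. The last term of $Z$ and the comparison with $\psi$ give
$$\|f\|_{L^2(0,1)}\le C\kappa n\sigma.$$

*The derivative.* On $[0,1]$, the function $f$ differs from its Taylor polynomial of degree $n$ at $0$ by at most $CR\,3^{-n}\le C\sigma$. The $k$-th orthonormal Legendre polynomial on $[0,1]$ has derivative of modulus $k(k+1)\sqrt{2k+1}$ at $0$. Expanding the Taylor polynomial in this basis and applying the Cauchy–Schwarz inequality, we get
$$|f'(0)|\le Cn^3\cdot\kappa n\sigma.$$

On the other hand, localization and $SD_0u=0$ give
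$$f'(0)/\ell=\big(S\mathbf 1_JV(\mathbf 1_Ju)\big)_0=(SV(u))_0+O(\sigma)=iG_0+O(\sigma).$$
Since $1/\ell\le C\kappa^2n^{18}$, we obtain (S5). ∎

## S4. The entropy inequality

This section proves Lemma 4. Its constants may also depend on $C_2$.

### A. Sampling with derivatives

A bandlimited function is determined by its values and first two derivatives, sampled at one third of the Nyquist rate [17]. In these coordinates the cubic map $G$ is affine in one third of the variables.

Write
$$v_j=e^{2\pi ik_0j/N}U(j/N),\qquad U(t)=\sum_{k=0}^{3K-1}\hat U_ke^{2\pi ikt}.$$
For a trigonometric polynomial $f$, define $\Gamma f\in\mathbb C^K$ by
$$(\Gamma f)_j=\sum_{l=0}^{K-1}\sum_{q\in\mathbb Z}q(q-1)(q-2)\,\hat f_{qK+l}\,e^{2\pi ilj/K}.$$

The frequencies of $F(U)$ lie in $(-3K,6K)$, so there is no aliasing on the $N$ samples. By (11), and up to fixed phase factors, $G(v)$ is obtained from $\Gamma F(U)$ by multiplying its $l$-th Fourier coefficient by $\chi_l=\chi((l+\frac12)/K)$.

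The function $1/\sqrt{t(1-t)}$ is convex on $(0,1)$ and has integral $\pi$. The midpoint rule therefore gives $\sum_l\log\chi_l\ge-\pi K$, and
$$h(\Gamma F(U))\le h(G(v))+2\pi K.\tag{S6}$$

Let $f^{(p)}\in\mathbb C^K$ be the vector of values of $(2\pi K)^{-p}\partial_t^pf$ at the points $t=j/K$. Its $l$-th Fourier coefficient is
$$\sum_q\big(i(q+l/K)\big)^p\hat f_{qK+l}.$$
For each $l$, the product $q(q-1)(q-2)$ is a monic cubic polynomial in $q+l/K$. Hence there are fixed circulant matrices $A_0,A_1,A_2$ such that
$$\Gamma f=if^{(3)}+A_2f^{(2)}+A_1f^{(1)}+A_0f^{(0)}.\tag{S7}$$

Put $(x,y,w)=(U^{(0)},U^{(1)},U^{(2)})$. In orthonormal Fourier coordinates, the map $v\mapsto(x,y,w)$ is $(3b)^{-1/2}$ times a direct sum of $K$ Vandermonde matrices. Their nodes are $i(q+l/K)$ for $q=0,1,2$, so each determinant has modulus $2$. Thus
$$|h(x,y,w)-h(v)|\le CK.\tag{S8}$$

Up to phases, $x_j,y_j,w_j$ are samples of smooth filters applied to $v$. By (S2),
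$$\mathbb E(|x_j|+|y_j|+|w_j|)\le C.\tag{S9}$$
In particular, $h(x,y)$ and $h(w|x,y)$ are at most $CK$. Both are finite, since their sum is finite.

### B. The determinant

Since $\Gamma U=0$, Eq. (S7) gives $U^{(3)}=i(A_2w+A_1y+A_0x)$. Regard $F$ as a map of $\mathbb R^2$. The chain rule gives, sample by sample,
$$\begin{aligned}
F(U)^{(0)}&=F(x),\qquad F(U)^{(1)}=F'(x)y,\\
F(U)^{(2)}&=F'(x)w+F''(x)[y,y],\\
F(U)^{(3)}&=F'(x)U^{(3)}+3F''(x)[y,w]+F'''[y,y,y],
\end{aligned}$$
where $F''(x)[y,w]=2(\bar xyw+x\bar yw+xy\bar w)$. Substitution into (S7) yields
$$\Gamma F(U)=6i\big(\mathcal T+\mathcal E(x)\big)w+\mathcal R(x,y).\tag{S10}$$
Here $\mathcal R$ does not depend on $w$, and the real-linear operator $\mathcal E(x)$ depends only on $x$. The operator $\mathcal T$ is block diagonal, with real $2\times2$ blocks
$$\mathcal T_jw_j=2\operatorname{Re}(\bar x_jy_j)\,w_j+x_jy_j\bar w_j.$$

Let $\Delta(x,y)$ be the real determinant of $\mathcal T+\mathcal E(x)$. We claim that
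$$\int|\Delta|^{-s}e^{-\sum_j(|x_j|+|y_j|)}\,dx\,dy\le\Big(\frac C{1-s}\Big)^{3K}.\tag{S11}$$

Fix $x$ with all $x_j\ne0$, and number the blocks from $1$ to $K$. Write
$$y_j=\frac{x_j}{|x_j|}(y'+iy''),\qquad\zeta_\pm=\sqrt3\,y'\pm y''.$$
Then
$$\det\mathcal T_j=4\big(\operatorname{Re}\bar x_jy_j\big)^2-|x_jy_j|^2=|x_j|^2\zeta_+\zeta_-.$$

Let $\Delta_j$ be the leading principal minor of order $2j$, with $\Delta_0=1$. For fixed $x$ it depends only on $y_1,\dots,y_j$. Where $\Delta_{j-1}\ne0$, the Schur complement formula gives
$$\Delta_j=\Delta_{j-1}\det(\mathcal T_j+E_j),$$
with a $2\times2$ matrix $E_j$ independent of $y_j$. The last determinant is $\det\mathcal T_j$ plus an affine function of $y_j$. It therefore has the form
$$|x_j|^2\big[(\zeta_+-p_+)(\zeta_--p_-)+p_0\big],$$
with real numbers $p_\pm,p_0$ independent of $y_j$. By induction, every $\Delta_j$ is nonzero almost everywhere.

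We have $|y_j|\ge(|\zeta_+|+|\zeta_-|)/4$, and
$$\sup_{p\in\mathbb R}\int_{\mathbb R}|\zeta-p|^{-s}e^{-|\zeta|/4}d\zeta\le\frac C{1-s}.$$
Integrating first in $\zeta_-$ and then in $\zeta_+$ gives
$$\int|\Delta_j|^{-s}e^{-|y_j|}dy_j\le\frac{C\,|x_j|^{-2s}}{(1-s)^2}\,|\Delta_{j-1}|^{-s}.$$
Apply this for $j=K,\dots,1$. Each remaining integral is
$$\int_{\mathbb C}|x_j|^{-2s}e^{-|x_j|}dx_j\le\frac C{1-s},$$
which proves (S11).

### C. Completion of the proof of Lemma 4

Compare the law of $(x,y)$ with the normalized integrand of (S11). Nonnegativity of relative entropy and (S9) give
$$h(x,y)\le s\,\mathbb E\log|\Delta|+3K\log\frac1{1-s}+CK.$$

For almost every $(x,y)$, Eq. (S10) is an invertible affine function of $w$. Therefore
$$h(\Gamma F(U))\ge h(\Gamma F(U)\,|\,x,y)=h(w|x,y)+\mathbb E\log|\Delta|+2K\log6.$$

Combining these two inequalities, we obtain
$$h(x,y,w)\le s\,h(\Gamma F(U))+(1-s)\,h(w|x,y)+3K\log\frac1{1-s}+CK.$$
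The bound $h(w|x,y)\le CK$, together with (S6) and (S8), proves the lemma. ∎
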